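# Learning When to Observe with Function Approximation: Observation Costs Turn Bellman Error η into Loss η^{2/(d+1)}

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Action-Contingent Noiselessly Observable MDP (ACNO-MDP), the agent pays each time it looks at the state. Tabular ACNO-MDPs can be learned by exploring as in an ordinary MDP and then planning when to look. We ask whether a state representation that suffices for the ordinary MDP also suffices for that second step. Consider a $d$-dimensional encoder with one affine head per action and inherent Bellman error $\eta$. With free observations, the attainable loss is known to be linear in $\eta$. We show that with paid observations it is $\eta^{2/(d+1)}$, up to logarithms, polynomial factors in the horizon, and constants depending on $d$. An algorithm attains this loss with polynomially many episodes, and no such algorithm has a better exponent. Thus an exactly complete encoder suffices, but an error of $2^{-d}$ can already cost $\Omega(d^{-3})$. If the heads have no bias term, learning can take exponentially many episodes even at $\eta=0$. The upper bound rests on a sharp inequality comparing convex functions with single ReLU units.

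## 1 Introduction

Measuring the state of a system often costs money, time or energy. Nam, Fleming and Brunskill [1] model this with ACNO-MDPs. Their *Observe-then-Plan* algorithm explores with every state visible, and leaves the decision of when to observe to a planner. They prove a polynomial guarantee for finite state spaces. For continuous states they use neural encoders followed by fully connected output layers, and their evidence is experimental.

The tabular result suggests that learning when to observe needs nothing beyond what is needed to learn the underlying MDP. We ask whether this remains true for encoders. *If an encoder is good enough for learning with free observations, how good is it once observations have a price?*

**An example from healthcare.** Suppose that a summary of a patient's test results supports accurate value estimates for two treatments. A clinician who tests daily only ever compares those two estimates. A clinician who skips a week of tests must compare $2^7$ treatment schedules. The value of a test becomes a maximum of many affine functions of the summary, while the summary was validated only for maxima of two.

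**Our contributions.**

- We give a fitted version of *Observe-then-Plan* for arbitrary state spaces. It uses polynomially many episodes, needs no coverage assumption or model class, and has loss of order $\eta^{2/(d+1)}$ (Theorem 1).
- We prove that this exponent is optimal for every $d\ge2$ (Theorem 2).
- We show that linear Bellman completeness and linear $Q^\pi$-realizability, each of which makes MDPs learnable, do not make ACNO-MDPs learnable even together (Theorem 3).
- We prove a sharp inequality for convex functions, which determines the exponent (Theorem 4).

## 2 Related work

Planning with costly observations goes back at least to Hansen [2]. Recent treatments for finite state spaces include [3, 4]. The closest work on large state spaces is by Ryabchenko and Mou [5], who prove regret bounds for exact linear MDPs with action-triggered observations. They need an estimate of an action-sequence feature map, which they obtain from a distribution that covers every feature direction. Lee et al. [6] learn POMDPs whose states are revealed in hindsight, using classes of transition and emission models. Our assumption concerns only value backups in the fully observed MDP, and it may hold only approximately.

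With free observations, Zanette et al. [7] obtain loss linear in the inherent Bellman error, and Weisz et al. [8] obtain polynomial sample complexity under linear $Q^\pi$-realizability. Misspecification can be amplified by a factor of about $\sqrt d$ [9, 10]. Golowich and Moitra show that completeness controls the backups of some functions outside the assumed class [11], and they find a square-root dependence on the Bellman error in offline RL [12]. To our knowledge, the effect of observation costs under these assumptions has not been studied.

Several of our tools are borrowed. The exploration phase adapts the reward-free algorithm of Wang et al. [13], and the planner fits the $\alpha$-vectors of Smallwood and Sondik [14]. The lower bounds hide a leaf in a binary tree, as in [9]. Oscillation across a thin curved shell is familiar from depth separation for neural networks [15].

Bach's approximation of Lipschitz functions by ReLU networks [16] would give Theorem 4 with the weaker exponent $2/(d+3)$, up to a logarithm. The sharp exponent requires convexity. Our proof combines ridge representations [17], Gibbs smoothing over a convex body [18, 19], and a Hessian change of variables used by Klartag [20]. It also balances primal against dual volumes, as is done in polytope approximation [21].

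## 3 Problem setting

**ACNO-MDPs.** States lie in disjoint measurable layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$, and the last layer is a single terminal state. There are $A\ge2$ control actions, unknown rewards $r(s,a)\in[-1,1]$, unknown transitions, and a known price $c\in[0,1]$.

At step $t$ the agent chooses an action $a_t$ and a bit $o_t$. It earns $r(s_t,a_t)-c\,o_t$, and it sees $s_{t+1}$ exactly when $o_t=1$. Observing does not affect the transition. Rewards are reported after the episode, so a policy depends only on past actions and observed states. We write $V^\pi$ for the expected net return, $V^*=\sup_\pi V^\pi$, and call $V^*-V^\pi$ the *loss* of $\pi$. Let $P_ag(s)=\mathbb E[g(s')\mid s,a]$.

**Encoders.** The learner is given a bounded measurable encoder $\psi$ with values in $\mathbb R^d$, where $d\ge2$. A *head* is a function $s\mapsto\theta_0+\langle\theta,\psi(s)\rangle$. Let $\mathcal L_t$ be the space of heads on $\mathcal S_t$, and put

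$$\mathcal L_t(B)=\{q\in\mathcal L_t:\|q\|_\infty\le B\},\qquad \operatorname{dist}_t(f)=\min_{q\in\mathcal L_t}\|f-q\|_\infty .$$

**Definition 1.** The encoder has *inherent Bellman error* at most $\eta$ if, for every $t\le H$, every action $a$, and all $q_1,\dots,q_A\in\mathcal L_{t+1}(1)$,

$$\operatorname{dist}_t\big(r(\cdot,a)+P_a\max\nolimits_jq_j\big)\le\eta .$$

Up to normalization, this is the condition of [7] for one head per action. It makes no reference to the price. A linear MDP with features $\phi(s,a)$ satisfies it with $\eta=0$ and $\psi(s)=(\phi(s,a))_a$.

## 4 Algorithms

The algorithm takes an accuracy $\xi\in(0,1]$ and a failure probability $\delta$. With $C_0$ a large absolute constant, set

$$D=d+1,\qquad K=\lceil8HD\log_2(2HD/\xi)\rceil,\qquad n=\Big\lceil C_0D^3\xi^{-2}\log\frac{KHAD}{\xi\delta}\Big\rceil .$$

Given $n$ transitions $(s,r,s')$ from layer $t$ under action $a$, let $\|q\|_{t,a}$ be the root mean square of $q$ over the sampled states $s$. For a target $y$ computed from each transition, let $\operatorname{Fit}_{t,a}(y;B)$ be a least-squares fit to $y$ within $\mathcal L_t(B)$.

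### 4.1 Observing

**Algorithm 1.** Let $\pi_0$ be any always-observing policy. For rounds $k=1,\dots,K$:

1. For each $(t,a)$, run $n$ fresh episodes. In each, follow a uniformly chosen policy among $\pi_0,\dots,\pi_{k-1}$ to layer $t$, play $a$, and observe the transition. Only this round's data are used below.
2. Define the uncertainty
$$w_t(s)=\max\{q(s):q\in\mathcal L_t(2),\ \min\nolimits_a\|q\|_{t,a}\le2\xi\}\in[0,2].$$
3. Set $U_{H+1}=0$. For $t=H,\dots,1$, compute
$$q_{t,a}=\operatorname{Fit}_{t,a}(U_{t+1}(s');1),\qquad U_t=\operatorname{clip}_{[0,1]}\big(2w_t+\max\nolimits_aq_{t,a}\big).$$
4. Let $\pi_k$ always observe and act greedily with respect to $q_{t,a}$. Stop if $U_1(s_1)\le25H\xi\sqrt K$.

### 4.2 Planning

**Algorithm 2.** Use the data of the last round. Put $B_t=2(H-t+1)$, $\Gamma_{H+1}=\{0\}$ and $\hat V_{H+1}=0$. For $t=H,\dots,1$, compute

$$\Gamma_t=\Big\{\operatorname{Fit}_{t,a}(r+g(s');B_t):\ a\text{ an action},\ g\in\Gamma_{t+1}\cup\{\hat V_{t+1}-c\}\Big\},\qquad\hat V_t=\max_{q\in\Gamma_t}q .$$

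Each head keeps its label $(a,g)$. The returned policy $\hat\pi$ starts with a head that attains $\hat V_1(s_1)$, and always plays the action in the current label. If $g\in\Gamma_{t+1}$, it continues with $g$ without observing. Otherwise it observes and switches to a head that attains $\hat V_{t+1}(s_{t+1})$.

As in [1], we count episodes. Planning may take exponential time.

## 5 Analysis

Table 1: Loss attainable with polynomially many episodes. The second row shows only the dependence on $\eta$.

| Assumption on the underlying MDP | Free observations | Paid observations |
|---|---|---|
| Affine heads, exact completeness | arbitrarily small [7] | arbitrarily small (Theorem 1) |
| Affine heads, error $\eta$ | $\eta$ [7] | $\eta^{2/(d+1)}$ (Theorems 1, 2) |
| General linear Bellman completeness | arbitrarily small [7] | constant (Theorem 3) |
| Linear $Q^\pi$-realizability | arbitrarily small [8] | constant (Theorem 3) |

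**Theorem 1.** *There is a constant $C_d\ge1$, depending only on $d$, with the following property. Suppose the inherent Bellman error is at most $\eta$ and $C_d\eta^{2/(d+1)}\le\xi\le1$. Algorithms 1 and 2 use $\tilde O(Ad^4H^2/\xi^2)$ episodes, and with probability at least $1-\delta$,*

$$V^*-V^{\hat\pi}\le212H^3\xi\sqrt K=O\Big(\xi\sqrt{dH^7\log(dH/\xi)}\Big).$$

*In particular, when $\eta=0$, they find an $\epsilon$-optimal policy in $\tilde O(Ad^5H^9/\epsilon^2)$ episodes.*

**Theorem 2.** *Let $d,L\ge2$ and $0<\eta\le1$. There is a family of two-action ACNO-MDPs with price $1/10$, horizon $L+O(d\log d+\log(1/\eta))$, and a common $d$-dimensional encoder of inherent Bellman error at most $\eta$, with the following property. Every learner that uses at most $2^{L-2}$ episodes has, on some member, expected loss at least*

$$10^{-5}\,d^{-3}\,\eta^{2/(d+1)} .$$

To compare the theorems, fix $d$, let $\eta\to0$, and take $L=\lceil\log_2^2(1/\eta)\rceil$. The horizon is then polylogarithmic in $1/\eta$. Hence no learner with $\operatorname{poly}(H,1/\eta)$ episodes guarantees loss $\operatorname{poly}(H)\,\eta^\alpha$ for any $\alpha>2/(d+1)$.

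**Theorem 3.** *For each $L\ge2$ there is a family of two-action ACNO-MDPs with price $1/4$, horizon $L+2$, and a common two-dimensional encoder such that:*

1. *heads without a bias term are exactly closed under Bellman backups;*
2. *for every Markov policy $\pi$ of the underlying MDP, each $Q_t^\pi(\cdot,a)$ is linear in $\psi$;*
3. *every learner that uses at most $2^{L-2}$ episodes has expected loss at least $1/16$ on some member.*

The exponent comes from the following inequality. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. For $y=(y_0,y')\in\mathbb R\times\mathbb R^d$, write $\ell_y(x)=y_0+\langle y',x\rangle$.

**Theorem 4.** *Let $d\ge2$. Let $N$ be a seminorm on $C(\mathbb B)$ with $N(f)\le\|f\|_\infty$, $N(1)=0$, and*

$$N\big((\langle\omega,\cdot\rangle-b)_+\big)\le\eta\qquad\text{whenever }|\omega|=1,\ |b|\le1 .$$

*If $f=\sup_{y\in Y}\ell_y$ for a nonempty set $Y\subseteq[-1,1]\times\mathbb B$, then $N(f)\le C\eta^{2/(d+1)}$, where $C$ depends only on $d$.*

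*Proof sketch.* Complete proofs are in the Appendix. Let $N(f)$ be the distance from the backup of $f\circ\psi$ to the space of heads. Definition 1 bounds $N$ on ReLU units, because a ReLU is a maximum of two heads. Theorem 4 then bounds $N$ on a maximum of any number of heads. This covers both the uncertainty $w_t$ and the post-observation value $\hat V_t$, so every regression in the algorithm is nearly well specified.

To prove Theorem 4, we decompose $f$ by accuracy scale into smooth bumps whose shapes follow the local curvature of $f$. Thin bumps are expensive to build from ReLUs. Convexity bounds the integrals of both the trace and the determinant of the Hessian, and together these limit the number of thin bumps.

## 6 Hard instances

Both families use actions $\{0,1\}$ and begin with a *lock*. During the first $L$ steps, the state records the actions played so far, the encoder equals $(1,0,\dots,0)$, and rewards are zero. An instance is indexed by a secret word $\sigma^*\in\{0,1\}^L$. The state $s_{L+1}$ has law $\nu_+$ if the agent played $\sigma^*$, and law $\nu_-$ otherwise.

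### 6.1 A curved decision boundary (Theorem 2)

Set
$$\kappa=\frac1{100d^2},\qquad\tau=\frac{\kappa\,\eta^{2/(d+1)}}{36},\qquad J=\lceil\log_4(1/\tau)\rceil .$$

**The fork.** Layer $L+1$ consists of the points $\psi=(u,x)\in[-1,1]\times[0,1]^{d-1}$. Action 0 pays $u$ and leads to a state $\bot$ that is absorbing and pays nothing. Action 1 pays 0. It leads to state $i\in\{1,\dots,d-1\}$ with probability $(1-x_i)/d$, and otherwise to state 0.

**The tail.** Each of the next $(d-1)J$ layers has the states $0,\dots,d-1,\bot$, with affinely independent encodings. Index these steps by pairs $(i,j)\in\{1,\dots,d-1\}\times\{1,\dots,J\}$, in a fixed order. Let $m$ start at $d$ and increase by $2^{-j}$ after step $(i,j)$, so that $m\le2d$ throughout. At step $(i,j)$, action $a$ in a state $s\ne\bot$ pays

$$\kappa a\big[2^{1-j}(1-m\mathbf 1\{s=i\})-4^{-j}\big].$$

Then, with probability $2^{-j}/(m+2^{-j})$, the state is replaced by $i$ if $a=1$ and by 0 if $a=0$. Otherwise it is unchanged.

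**The two laws.** Let $X+d$ be $\operatorname{Binomial}(2d,1/2)$, conditioned on $X$ being odd under $\nu_+$ and even under $\nu_-$. Each of $(u,x)=(1,0)$ and $(-1,0)$ has probability $1/4$. With the remaining probability $1/2$, $x$ is uniform on the cube, independently of $X$, and
$$u=\kappa|x|^2+\tau X .$$

Playing the tail without observing is worth about $\kappa|x|^2$. The two laws therefore differ along the paraboloid where the best action at the fork changes. No hyperplane stays close to much of that paraboloid, so a maximum of two heads barely detects the difference.

### 6.2 Advance warning (Theorem 3)

Layer $L+1$ has two *coin* states with $\psi=(0,\pm1)$ and three *waiting* states with $\psi=(z,0)$, where $z\in\{0,\frac13,1\}$. Layer $L+2$ has two coin states and a *null* state with $\psi=0$. The terminal state also has $\psi=0$. The reward is $(2a-1)\psi_2$.

A waiting state leads to a fair coin with probability $z$, and otherwise to the null state. A coin in layer $L+1$ leads to the null state.

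Both laws give probability $1/8$ to each coin. The law $\nu_-$ gives probability $3/4$ to $z=\frac13$. The law $\nu_+$ gives probability $1/4$ to $z=1$ and $1/2$ to $z=0$. Thus the secret word only makes the state reveal earlier whether a second observation will be useful.

## 7 Conclusion

An exactly complete encoder with affine heads is enough for learning when to observe. The guarantee is much more sensitive to error than its fully observed counterpart, and the sharp exponent is $2/(d+1)$.

We have not optimized the powers of $H$ or tracked $C_d$, and the algorithm needs an upper bound on $\eta$. The lower bound uses two actions and a horizon at least logarithmic in $1/\eta$. The best exponent for a fixed horizon, or for a fixed larger number of heads, remains open.

# Appendix

## Appendix A. Proofs

We use four classical facts.

- **John's theorem.** A convex body in $\mathbb R^k$ has an affine image lying between the balls of radii $1/k$ and 1 about the origin.
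- **Auerbach's lemma.** A finite-dimensional normed space has a basis of unit vectors in which every coefficient of a vector $q$ has absolute value at most $\|q\|$.
- **Borell's lemma.** A log-concave random vector $W$ satisfies $(\mathbb E|W|^p)^{1/p}\le Cp\,\mathbb E|W|$ for all $p\ge1$, with $C$ absolute.
- **Van der Corput's lemma.** For real $\Lambda\ne0$ and $\omega$, we have $\big|\int_0^1e^{i(\Lambda x^2+\omega x)}dx\big|\le6|\Lambda|^{-1/2}$.

### A.1 Proof of Theorem 1

Take $C_d=20C'_d$, with $C'_d$ from Lemma 1 below, and work on the event of Lemma 2. Every head in $\Gamma_t$ is then within $e_t(s)=2H(w_t(s)+\xi)$ of the conditional mean of its target, at every state $s$. By Lemma 3, every policy $\pi$ satisfies

$$\mathbb E_\pi\sum_te_t(s_t)\le\Delta:=106H^3\xi\sqrt K .$$

Let $q_t$ be the head that $\hat\pi$ holds at step $t$. Its target equals $r(s_t,a_t)-co_t+q_{t+1}(s_{t+1})$. Taking expectations and telescoping gives $V^{\hat\pi}\ge\hat V_1(s_1)-\Delta$.

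Now let $\pi$ be any deterministic policy. Its history at step $t$ determines its actions up to its next observation, or to the end of the episode. This plan labels a head $q_t\in\Gamma_t$. Since $\hat V_{t+1}$ dominates every member of $\Gamma_{t+1}$, the target of $q_t$ is at least $r(s_t,a_t)-co_t+q_{t+1}(s_{t+1})$. Telescoping gives

$$V^\pi\le q_1(s_1)+\Delta\le\hat V_1(s_1)+\Delta .$$

Randomized policies are mixtures of deterministic ones, so the loss is at most $2\Delta$. The number of episodes is at most $KHAn$. ∎

We first extend Definition 1 to arbitrary suprema of heads.

**Lemma 1.** *There is $C'_d\ge1$ such that the following holds for $\eta\le1$ and $\zeta=C'_d\eta^{2/(d+1)}$. We have $\operatorname{dist}_t(r(\cdot,a))\le\zeta$. If $g$ is the supremum of a nonempty subset of $\mathcal L_{t+1}(B)$, then $\operatorname{dist}_t(P_ag)\le B\zeta$.*

*Proof.* Taking all heads zero in Definition 1 gives $\operatorname{dist}_t(r(\cdot,a))\le\eta$. Hence $\operatorname{dist}_t(P_aq_+)\le2\eta$ for every $q\in\mathcal L_{t+1}(1)$.

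Invertible affine changes of $\psi$ on layer $t+1$ leave $\mathcal L_{t+1}$ unchanged. By John's theorem, we may assume that the closed convex hull of $\psi(\mathcal S_{t+1})$ lies in $\mathbb B$ and contains the ball of radius $1/d$ about the origin within its own span. Every member of $\mathcal L_{t+1}(B)$ is then $\ell_y\circ\psi$ with $|y_0|\le B$ and $|y'|\le dB$.

The seminorm $N(f)=\operatorname{dist}_t(P_a(f\circ\psi))$ satisfies the hypotheses of Theorem 4 with $4\eta$ in place of $\eta$. Apply that theorem after dividing by $dB$. ∎

From now on $20\zeta\le\xi$. Fix an Auerbach basis of each $\mathcal L_t$ under the supremum norm. Let $\rho_t$ be the law of the states sampled from layer $t$ in the current round. For the analysis, define the fits of Algorithm 2 in every round.

**Lemma 2.** *With probability at least $1-\delta$, the following hold in every round and for every $(t,a)$.*

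*(a) Each fit $\hat q=\operatorname{Fit}_{t,a}(y;B)$ of either algorithm satisfies $|\hat q(s)-\mathbb E[y\mid s,a]|\le B(w_t(s)+\xi)$ for all $s$.*

*(b) If $q\in\mathcal L_t(2)$ and $\|q\|_{t,a}\le2\xi$, then $\|q\|_{L^2(\rho_t)}\le7\xi$.*

*Proof.* (a) Put $\bar y(s)=\mathbb E[y\mid s,a]$, so that $\|\bar y\|_\infty\le B$. We claim that $\operatorname{dist}_t(\bar y)\le10B\zeta$.

In Algorithm 2, Lemma 1 gives the bound $(1+B_{t+1})\zeta\le B_t\zeta$. In Algorithm 1, the target is zero for $t=H$. For $t<H$, the function $h=2w_{t+1}+\max_aq_{t+1,a}$ is a supremum of members of $\mathcal L_{t+1}(5)$, and

$$U_{t+1}=\max(h,0)-\max(h,1)+1 .$$

Lemma 1 again gives the claim. Scaling a best approximation down to norm $B$, if necessary, at most doubles its error. So some $q^*\in\mathcal L_t(B)$ has $\|q^*-\bar y\|_\infty\le B\xi$.

Condition on earlier rounds, on this round's data for later layers, and on the sampled states $s^1,\dots,s^n$. Equip $\mathbb R^n$ with the root-mean-square norm, and let $\Pi$ project onto the evaluations of $\mathcal L_t$. Let $\varepsilon(g)$ be the vector of the noise terms $g(s')-P_ag(s)$ over the sample.

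For fixed $g$ with $\|g\|_\infty\le1$, Hoeffding's inequality in each of at most $D$ orthonormal directions gives

$$\Pr\big(\|\Pi\varepsilon(g)\|>\xi/D\big)\le2De^{-n\xi^2/(2D^3)} .$$

Apply this to $U_{t+1}$, to $\hat V_{t+1}/B_t$, and to the basis of $\mathcal L_{t+1}$. All of these are fixed by the conditioning. The map $\varepsilon$ is linear and vanishes on constants. So, outside these at most $D+2$ failure events, every target satisfies $\|\Pi(y-\bar y)\|\le B\xi$.

The fitted values are the metric projection of $\Pi y$ onto a closed convex set containing the evaluations of $q^*$. This projection is 1-Lipschitz, so

$$\|\hat q-q^*\|_{t,a}\le\|\Pi(y-q^*)\|\le2B\xi .$$

Both $\pm(\hat q-q^*)/B$ are therefore admissible in the definition of $w_t$, which proves (a).

(b) Take a $\xi$-net of $\mathcal L_t(2)$ of size at most $(5/\xi)^D$. By the lower-tail Chernoff bound for $g^2/4$, a net point $g$ satisfies

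$$\|g\|_{L^2(\rho_t)}\le\max(\xi,2\|g\|_{t,a})$$

except with probability $e^{-n\xi^2/32}$. The net point nearest to $q$ has empirical norm at most $3\xi$, which gives (b).

The choice of $n$ makes the sum of all failure probabilities at most $\delta$. ∎

**Lemma 3.** *On the event of Lemma 2, the stopping test succeeds within $K$ rounds. In the round where it succeeds, every policy satisfies $\mathbb E_\pi\sum_tw_t(s_t)\le52H^2\xi\sqrt K$.*

*Proof.* Let $\phi_t(s)$ list the values of the basis of $\mathcal L_t$, and put

$$\Sigma_{t,j}=\mathbb E_{\pi_j}[\phi_t\phi_t^\top],\qquad\Lambda_{t,k}=\xi^2I+\sum_{j<k}\Sigma_{t,j}.$$

By Lemma 2(b), a head $\langle\theta,\phi_t\rangle$ that is admissible for $w_t$ in round $k$ has

$$\theta^\top\Lambda_{t,k}\theta\le4D\xi^2+49k\xi^2\le64K\xi^2 .$$

The Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E_{\pi_k}w_t(s_t)\le8\xi\sqrt{K\operatorname{tr}(\Lambda_{t,k}^{-1}\Sigma_{t,k})}.$$

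Whenever this trace exceeds 1, we have $\det\Lambda_{t,k+1}\ge2\det\Lambda_{t,k}$. These matrices dominate $\xi^2I$ and have diagonal entries at most $3K$. So this happens at most $HD\log_2(3K/\xi^2)<K$ times over all layers. Unless the algorithm has stopped earlier, some round therefore has all its traces at most 1.

By Lemma 2(a), $U_t\le3w_t+\xi+P_aU_{t+1}$ for the greedy action $a$. In that round, $U_1(s_1)\le H(24\xi\sqrt K+\xi)$, and the test succeeds.

Lemma 2(a) also gives $U_t\ge\min(1,w_t+P_aU_{t+1})-\xi$ for every action. Let $R_t\le1$ be the optimal fully observed value for the rewards $w_t/(2H)$. Backward induction gives $R_t\le U_t+(H-t+1)\xi$. When the test succeeds, every policy thus satisfies

$$\mathbb E_\pi\sum_tw_t(s_t)\le2HR_1(s_1)\le52H^2\xi\sqrt K .\qquad∎$$

### A.2 Proof of Theorem 4

Throughout, $C$ denotes constants depending only on $d$. We may assume $\eta\le1$. Since $N$ is continuous in the supremum norm, it obeys the triangle inequality for integrals. For the same reason, we may assume that $Y$ is a convex body with nonempty interior.

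**Step 1: smooth bumps.** Call $h$ a *bump* if it is supported in $\mathbb B$ and its derivatives of orders $0,\dots,d+3$ are bounded by $C$. We claim that, for every matrix $T$ and point $p$,

$$N\big(h(T(\cdot-p))\big)\le C\eta\|T\|. \tag{1}$$

For $F\in C^2(\mathbb R)$ and $|z|\le1$, Taylor's formula reads

$$F(z)=F(-1)+F'(-1)(z+1)_++\int_{-1}^1F''(b)(z-b)_+\,db .$$

Hence, for $g\in C^2(\mathbb R)$ and affine $\ell$,

$$N(g\circ\ell)\le\eta|\nabla\ell|\,(\|g'\|_\infty+\|g''\|_1).$$

Fourier inversion in polar coordinates gives $h(z)=\int_{|\omega|=1}g_\omega(\langle\omega,z\rangle)\,d\omega$, where

$$g_\omega(t)=\tfrac12(2\pi)^{-d}\int_{\mathbb R}|\lambda|^{d-1}\hat h(\lambda\omega)e^{i\lambda t}\,d\lambda .$$

Both $\hat h$ and $\nabla\hat h$ are at most $C(1+|\lambda|)^{-d-3}$ in size at $\lambda\omega$. Thus $g_\omega\in C^2$ and $\|g_\omega'\|_\infty\le C$. Moreover, $|\lambda|^{d+1}\hat h(\lambda\omega)$ and its derivative have $L^2$ norms at most $C$. By Cauchy–Schwarz and Plancherel,

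$$\|g''_\omega\|_1\le\sqrt\pi\,\|(1+t^2)^{1/2}g_\omega''\|_2\le C .$$

This proves (1).

**Step 2: decomposition by scale.** For $\beta\ge1$ and $x\in\mathbb R^d$, let $\mu_{\beta,x}$ be the probability measure on $Y$ with density proportional to $e^{\beta\ell_y(x)}$. It is log-concave. Under this measure, define

$$Z=\beta(f(x)-\ell_y(x))\ge0,\qquad f_\beta(x)=\mathbb E\,\ell_y(x),\qquad v_\beta(x)=\operatorname{Var}Z .$$

Shrinking $Y$ by a factor of 2 about a maximizer of $y\mapsto\ell_y(x)$ shows that $\int_Ye^{-Z/2}dy\le2^{d+1}\int_Ye^{-Z}dy$. In other words, $\mathbb Ee^{Z/2}\le2^{d+1}$. Consequently $0\le f-f_\beta\le C/\beta$ and $v_\beta\le C$. Since $\partial_\beta f_\beta=\beta^{-2}v_\beta$,

$$f=f_1+\int_1^\infty\beta^{-2}v_\beta\,d\beta. \tag{2}$$

Because $Y\subseteq[-1,1]\times\mathbb B$, the derivatives of $f_1$ up to order $d+3$ are bounded by $C$ on $2\mathbb B$. Multiplying by a cutoff and applying (1) gives $N(f_1)\le C\eta$.

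**Step 3: a local metric.** Fix $\beta$, and put

$$M(x)=\beta^2\operatorname{Cov}_{\mu_{\beta,x}}(y')+\beta I,\qquad E(p,\rho)=\{x:|M(p)^{1/2}(x-p)|\le\rho\}.$$

We claim that there are $\rho\in(0,1]$ and $C_1\ge1$, depending only on $d$, such that for every $p$:

(i) the derivatives of $z\mapsto v_\beta(p+M(p)^{-1/2}z)$ up to order $d+3$ are bounded by $C$ for $|z|\le\rho$;

(ii) $C_1^{-1}M(p)\preceq M(x)\preceq C_1M(p)$ for $x\in E(p,\rho)$.

Work under $\mu_{\beta,p}$. The vector $W=\beta M(p)^{-1/2}(y'-\mathbb Ey')$ is centered and log-concave, with covariance at most $I$. By Borell's lemma, $\mathbb Ee^{2\rho_0|W|}\le2$ for some $\rho_0=\rho_0(d)\in(0,1]$.

Let $x=p+M(p)^{-1/2}z$ with $|z|\le\rho_0$. Then $\beta\ell_y(x)$ equals $\langle z,W\rangle-Z$ plus a term independent of $y$. Define

$$m_j(z)=\mathbb E\big[(\langle z,W\rangle-Z)^je^{\langle z,W\rangle}\big],\qquad j=0,1,2 .$$

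The measure $\mu_{\beta,x}$ has density $e^{\langle z,W\rangle}/m_0$ with respect to $\mu_{\beta,p}$, and $v_\beta(x)=m_2/m_0-(m_1/m_0)^2$. Jensen's inequality gives $m_0\ge1$. Each derivative of $m_j$ is the expectation of a polynomial in $(z,W,Z)$ times $e^{\langle z,W\rangle}$. By Cauchy–Schwarz and the two exponential moment bounds, those of order at most $d+3$ are bounded by $C$. This proves (i) for $|z|\le\rho_0$.

Next, let $X$ be an affine function of $y'$ that is centered under $\mu_{\beta,p}$. By Borell's lemma,

$$\operatorname{Var}_{\mu_{\beta,x}}X\le\mathbb E[X^2e^{\langle z,W\rangle}]\le(2\,\mathbb EX^4)^{1/2}\le C_1\mathbb EX^2 .$$

So $M(x)\preceq C_1M(p)$ on $E(p,\rho_0)$. Put $\rho=\rho_0/\sqrt{C_1}$. If $x\in E(p,\rho)$, then $p\in E(x,\rho_0)$, and exchanging the two points proves (ii).

**Step 4: a partition of unity.** Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals 1 on $\frac\rho2\mathbb B$ and is supported in $\rho\mathbb B$. Put

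$$\chi_p(x)=\chi(M(p)^{1/2}(x-p)),\qquad \gamma(dp)=\sqrt{\det M(p)}\,dp,\qquad\Phi(x)=\int\chi_p(x)\,\gamma(dp).$$

If $x\in E(p,\rho)$, then (ii) makes $M(p)$ comparable to $M(x)$ and places $p$ in $E(x,\sqrt{C_1}\rho)$. The set of such $p$ therefore has $\gamma$-measure at most $C$. It follows that the derivatives of $\Phi$ at $x$ up to order $d+3$, taken in directions of unit $M(x)$-norm, are bounded by $C$.

Conversely, (ii) shows that $\chi_p(x)=1$ for all $p\in E(x,\rho/(2\sqrt{C_1}))$, and that this set has $\gamma$-measure at least $1/C$. Thus $\Phi\ge1/C$.

Together with (i) and (ii), these bounds show that $v_\beta\chi_p/\Phi$ is a bump in the coordinates $z=M(p)^{1/2}(x-p)$. Since $M\succeq I$, on $\mathbb B$ we have

$$v_\beta=\int_{2\mathbb B}\frac{v_\beta\chi_p}{\Phi}\,\gamma(dp).$$

Applying (1) and then Cauchy–Schwarz,

$$N(v_\beta)\le C\eta\int_{2\mathbb B}\sqrt{\operatorname{tr}M\,\det M}\;dp\le C\eta\Big(\int_{2\mathbb B}\operatorname{tr}M\Big)^{1/2}\Big(\int_{2\mathbb B}\det M\Big)^{1/2}. \tag{3}$$

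**Step 5: total curvature.** We have $M=\beta\nabla^2G$, where

$$G(x)=\beta^{-1}\log\int_Ye^{\beta\ell_y(x)}dy+\tfrac12|x|^2 .$$

The gradient $\nabla G(x)=\mathbb E_{\mu_{\beta,x}}y'+x$ has norm at most 3 on $2\mathbb B$. By the divergence theorem, $\int_{2\mathbb B}\operatorname{tr}M\le C\beta$. Since $G$ is strictly convex, $\nabla G$ is injective, and a change of variables gives $\int_{2\mathbb B}\det M\le\beta^d\operatorname{vol}(3\mathbb B)$.

Thus (3) gives $N(v_\beta)\le C\eta\beta^{(d+1)/2}$. Also $N(v_\beta)\le\|v_\beta\|_\infty\le C$. By (2),

$$N(f)\le C\eta+C\int_1^\infty\beta^{-2}\min\big(1,\eta\beta^{(d+1)/2}\big)\,d\beta\le C\eta^{2/(d+1)} .$$

For the last step, split the integral at $\beta=\eta^{-2/(d+1)}$ and use $d\ge2$. If $\eta=0$, the integrand vanishes. ∎

### A.3 Proofs of Theorems 2 and 3

Both proofs use the standard property of the lock.

**Lemma 4.** *Suppose that, in each instance, every deterministic policy that opens with a word other than $\sigma^*$ has loss at least $\Delta$. Then every learner that uses at most $2^{L-2}$ episodes has expected loss at least $\Delta/2$ on some instance.*

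*Proof.* Count the execution of the returned policy as one more episode, and choose $\sigma^*$ uniformly. Until $\sigma^*$ is first played, the interaction can be coupled with one in which every word leads to $\nu_-$. That interaction is independent of $\sigma^*$. So $\sigma^*$ is played with probability at most $(2^{L-2}+1)2^{-L}\le1/2$. ∎

**Proof of Theorem 2.** We use the instances of Section 6.1, whose horizon is $L+1+(d-1)J$.

*The two laws of $X$.* Let $\delta^2$ denote the central second difference on the integers. The odd law minus the even law is $-2(-\delta^2/4)^d\mathbf 1_{\{0\}}$. Its Fourier transform is $-2\sin^{2d}(\lambda/2)$. Put

$$\varphi(z)=\mathbb E_+(z+X)_+-\mathbb E_-(z+X)_+ .$$

Both laws have mean zero, so $\varphi$ is compactly supported. Its distributional second derivative is the signed measure above. Hence

$$\varphi(z)=\frac1\pi\int_{\mathbb R}\frac{\sin^{2d}(\lambda/2)}{\lambda^2}e^{i\lambda z}\,d\lambda. \tag{4}$$

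On the integers, $\delta^2(\cdot)_+=\mathbf 1_{\{0\}}$. Summation by parts gives

$$\varphi(0)=\tfrac12\,4^{1-d}\binom{2d-2}{d-1}\ge\frac1{4d}. \tag{5}$$

*The Bellman error.* In the tail, every function is a head. At the fork, rewards and transition probabilities are affine in $\psi$. Before layer $L$, backups of maxima of heads are constant. Only layer $L$ remains, and there it suffices to show

$$|\mathbb E_{\nu_+}\max(q_1,q_2)-\mathbb E_{\nu_-}\max(q_1,q_2)|\le\eta\qquad\text{for }q_1,q_2\in\mathcal L_{L+1}(1).$$

Heads have equal means under the two laws, so we may replace the maximum by $(q_1-q_2)_+$. Write $q_1-q_2=\alpha u+\langle\omega,x\rangle+b$. Evaluating at $(\pm1,0)$ shows that $|\alpha|\le2$. If $\alpha=0$, the two means agree. Otherwise we may assume $\alpha>0$ by exchanging the heads. The difference of means is then

$$\tfrac12\alpha\tau\,\mathbb E_x\,\varphi\Big(\frac{\kappa|x|^2}\tau+\frac{\langle\omega,x\rangle+b}{\alpha\tau}\Big).$$

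Insert (4), and apply van der Corput's lemma to each of the $d-1$ independent coordinates of $x$. The absolute value of the difference is at most

$$\tau\Big(\frac{36\tau}\kappa\Big)^{\frac{d-1}2}\cdot\frac1\pi\int_{\mathbb R}\frac{\sin^{2d}(\lambda/2)}{|\lambda|^{(d+3)/2}}\,d\lambda\ \le\ \Big(\frac{36\tau}\kappa\Big)^{\frac{d+1}2}=\eta .$$

Here the integral is below $\pi$, because its integrand is at most $1/16$ for $|\lambda|\le1$ and at most $\lambda^{-2}$ elsewhere.

*The value of the tail.* Suppose the agent plays action 1 at $(u,x)$ and then a fixed sequence $(a_{ij})$. The quantity $z_i=m\Pr(s=i)$ starts at $1-x_i$. It increases by $a_{ij}2^{-j}$ at step $(i,j)$, and is unchanged at steps with a different first index. The expected reward at step $(i,j)$ is

$$\kappa\big[(1-z_i)^2-(1-z_i-a_{ij}2^{-j})^2\big].$$

With $y_i=\sum_ja_{ij}2^{-j}$, the total telescopes to $\kappa(|x|^2-|x-y|^2)$. The best value $T(x)$ without further observations therefore satisfies

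$$\max\Big(0,\ \kappa|x|^2-\frac\tau{100d}\Big)\le T(x)\le\kappa|x|^2 .$$

Along any trajectory, the absolute rewards in the tail sum to at most $4\kappa d^2=0.04<c$. A continuation that observes in the tail thus has negative value and is never optimal.

*The cost of a wrong word.* Put

$$v_\pm=\mathbb E_{\nu_\pm}\max(u,\kappa|x|^2)-c\ \ge\ \tfrac14-\tfrac1{10}.$$

After a wrong word, a policy that observes the fork earns at most $v_-$. A policy that does not observe it earns at most $\max(\mathbb Eu,0.04)=0.04<v_-$. Playing $\sigma^*$ and observing the fork earns at least $v_+-\tau/(100d)$.

By (5), $v_+-v_-=\tau\varphi(0)/2\ge\tau/(8d)$. So every wrong word loses at least $\tau/(9d)$. Lemma 4 gives expected loss at least

$$\frac\tau{18d}=\frac{\eta^{2/(d+1)}}{64800\,d^3}.\qquad∎$$

**Proof of Theorem 3.** We use the instances of Section 6.2, whose rewards are linear in $\psi$.

1. A maximum $g$ of heads without bias is positively homogeneous in $\psi$. Its expected next value is zero on layer $L+2$. On layer $L+1$ it is $\frac12(g(0,1)+g(0,-1))\,\psi_1$. On layer $L$ it is
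$$\tfrac18\big(g(0,1)+g(0,-1)\big)+\tfrac14g(1,0)$$
under both $\nu_+$ and $\nu_-$. On earlier layers it is also constant. Constants are multiples of $\psi_1$ throughout the lock, so every backup is linear.

2. Let $\gamma_\pi$ be the average reward of $\pi$ over the two coins in layer $L+2$. Then
$$Q^\pi_{L+2}=(2a-1)\psi_2,\qquad Q^\pi_{L+1}=(2a-1)\psi_2+\gamma_\pi\psi_1 .$$
The two laws give the same probability to each coin and the same mean to $\psi_1$. So $Q^\pi$ is constant throughout the lock.

3. After $\sigma^*$, let the agent observe $s_{L+1}$, match any coin it sees, and observe again exactly when $z=1$. This earns
$$-\tfrac14+\tfrac14+\tfrac14\big(1-\tfrac14\big)=\tfrac3{16}.$$
After a wrong word, a policy that observes $s_{L+1}$ earns at most
$$-\tfrac14+\tfrac14+\tfrac34\big(\tfrac13-\tfrac14\big)=\tfrac1{16}.$$
A policy that does not observe $s_{L+1}$ earns at most 0. Indeed, unseen coins have mean reward zero, and observing $s_{L+2}$ costs $1/4$ and finds a coin with probability $1/4$. Lemma 4 with $\Delta=1/8$ completes the proof. ∎
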